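# Exactly Three Hereditary Assumptions on Latent Confounding Keep the Arrowheads of Every Inclusion-Optimal Fit Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for causal structure often assumes that latent confounding is absent or limited. We ask which such assumptions still lead to correct arrowheads when they are false. The true graph is an arbitrary DAG with latent variables and no selection variables, and the independence relations that it entails among the observed variables are known exactly. An assumption lists the permitted patterns of pairwise confounding. It is a class of undirected graphs closed under taking induced subgraphs and adding isolated vertices. A fit is a permitted graph that entails only true independence relations, and a maximal set of them. We prove that the invariant arrowheads of every fit are correct for exactly three assumptions: no confounding, confounders with disjoint sets of children, and no restriction. In these cases the true graph is a subgraph of a graph Markov equivalent to the fit, so causal effects identified from the fit's equivalence class are also correct. Under every other assumption, including each positive bound on the number of latent variables, some fit to some true graph has an invariant arrowhead that contradicts a direct causal edge.

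## 1 INTRODUCTION

Conditional independence relations determine a causal graph only up to Markov equivalence, so causal conclusions are drawn from the features that a whole equivalence class shares. For directed acyclic graphs (DAGs) these features are displayed by the essential graph (Meek, 1995; Andersson et al., 1997). For DAGs with latent variables, Ali, Richardson, Spirtes and Zhang (2005) gave complete rules for finding the shared arrowheads, and Zhang (2008) did the same for tails. Ali et al. also proved that their representative coincides with the essential graph whenever the class contains a DAG. Hence the assumption of no confounding yields correct arrowheads even when it is false, provided that it accounts for the observed independence relations perfectly.

A false assumption need not account for them perfectly. A search can then only return a graph that entails no false independence relation, and whose set of relations cannot be enlarged without violating the assumption. This is the minimality principle of Pearl and Verma (1991), applied within a restricted class. Chickering and Meek (2002) call such DAGs *inclusion-optimal*, and show that greedy equivalence search finds one in the large-sample limit even when there are latent variables. Ogarrio et al. (2016) use the resulting DAG to start a latent-variable search, and Ramsey et al. (2025) report that simply interpreting it as an ancestral graph works well in simulations. Other methods admit a limited amount of confounding, by bounding the size of districts (Chen et al., 2021; Rantanen et al., 2021) or of heads (Hu and Evans, 2024).

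One might expect that admitting some confounding can only make the conclusions more reliable. We show that this is false, and we determine all the hereditary assumptions on the pattern of confounding whose inclusion-optimal fits always have correct arrowheads. There are three. The first imposes no restriction, and is trivial. The second permits only DAGs. That case is in the spirit of Chickering's (2002) proof of Meek's conjecture, and appears here as a degenerate instance of our argument. The third permits any number of confounders, each with any number of children, as long as no two confounders share a child. Our contribution is this intermediate case, together with the proof that there is no other.

Section 2 collects the necessary facts about mixed graphs. Section 3 defines fits, gives a five-variable example of a reversed arrowhead, and states the classification. Section 4 proves that non-overlapping confounders may be assumed without harm. Section 5 proves the converse, and shows that bounds of two or more on head size also produce false arrowheads.

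## 2 BACKGROUND

### 2.1 MIXED GRAPHS

An *acyclic directed mixed graph* (ADMG) is a finite graph with directed edges ($\to$), bi-directed edges ($\leftrightarrow$), and no directed cycle. Two vertices may be joined by one edge of each kind. A DAG with latent variables is represented by its latent projection. This ADMG has $x\to y$ if there is a directed path from $x$ to $y$ whose interior is latent, and $x\leftrightarrow y$ if some latent variable has such paths to both $x$ and $y$. Projection preserves the ancestor and separation relations among the observed variables. We do not consider selection variables.

We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants. Every vertex is its own ancestor and descendant. A set $A$ is *$G$-ancestral* if $\mathrm{an}_G(A)=A$, and $G_A$ is the subgraph induced by $A$. A *sink* is a vertex with no children. The words *minimal* and *maximal*, applied to vertices, refer to the ancestor order, with ancestors first.

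The *pattern* of $G$ is the undirected graph on $V(G)$ formed by the bi-directed edges. Its connected components are the *districts* of $G$. The *closure* of a district $D$ is $D\cup\mathrm{pa}(D)$.

Let $I(G)$ be the set of m-separation statements $P\perp Q\mid S$ of $G$. We write $I(H)\subseteq I(G)$ if $V(H)\subseteq V(G)$ and every statement of $H$ holds in $G$. Two graphs on the same vertices are *Markov equivalent* if they have the same statements. Adding edges can only remove statements. We use three standard facts.

**(F1)** $P\perp Q\mid S$ holds if and only if $S$ separates $P$ from $Q$ in the *augmented graph* on $A=\mathrm{an}_G(P\cup Q\cup S)$. This is the undirected graph obtained by making the closure of each district of $G_A$ complete (Richardson, 2003).

**(F2)** $x\perp y$ holds if and only if $\mathrm{an}(x)$ and $\mathrm{an}(y)$ are disjoint and no bi-directed edge joins them. In particular, if $x\not\perp v$ and $x\perp y$, then $v\notin\mathrm{an}(y)$.

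**(F3)** For $A\subseteq V(G)$, the *concentration graph* $C_G(A)$ joins $x,y\in A$ unless $x\perp y\mid A\setminus\{x,y\}$. Since $I(G)$ is a graphoid, every separation in $C_G(A)$ is a statement of $I(G)$ (Pearl and Paz, 1987).

If $A$ is ancestral, then $C_G(A)$ is the augmented graph on $A$. A sink lies in the closure of no district but its own, which gives a fourth fact.

**(F4)** Let $A$ be ancestral. The neighbours in $C_G(A)$ of a sink of $G_A$ are the other vertices in the closure of its district. Two sinks are adjacent in $C_G(A)$ if and only if they lie in the same district of $G_A$.

### 2.2 INVARIANT ARROWHEADS

Two vertices are *inseparable* if no set m-separates them. The maximal ancestral graph $\mathrm{mag}(G)$ joins each inseparable pair. The edge is $x\to y$ if $x\in\mathrm{an}_G(y)$, and is bi-directed if neither vertex is an ancestor of the other. The graphs $G$ and $\mathrm{mag}(G)$ are Markov equivalent (Richardson and Spirtes, 2002).

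We call $x$ and $y$ *tied* in $G$ if $x\leftrightarrow y$ is in $\mathrm{mag}(G)$. By (F4), tied vertices are joined in $G$ by a bi-directed path inside $\mathrm{an}_G(\{x,y\})$.

Following Ali et al. (2005), $\sup[G]$ is the graph with the adjacencies of $\mathrm{mag}(G)$ and with those arrowheads that occur in every Markov equivalent maximal ancestral graph. These arrowheads are *invariant*. An arrowhead at $c$ on the edge between $a$ and $c$ asserts that $c$ is not an ancestor of $a$.

### 2.3 BLOCKS

We need a description of $C_G(A)$ for sets $A$ that are not ancestral.

**Definition 2.1** *The* links *of $G$ at $A$ are the bi-directed edges inside $\mathrm{an}_G(A)$, together with the directed edges $p\to q$ inside $\mathrm{an}_G(A)$ that have $p\notin A$. A* block *at $A$ is a connected component of $\mathrm{an}_G(A)$ under the links. The* scope *of a block $\Phi$ is $A\cap(\Phi\cup\mathrm{pa}_G(\Phi))$.*

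**Lemma 2.1**

*(a) Two vertices are adjacent in $C_G(A)$ if and only if they lie in a common scope at $A$.*

*(b) A block with scope $\sigma$ is contained in $\mathrm{an}_G(\sigma)$.*

*(c) If $A_0\subseteq A$, and $\Psi\subseteq\mathrm{an}_G(A_0)$ is connected by links at $A$, then $\Psi$ lies in one block at $A_0$.*

**Proof**: By (F1), $x$ and $y$ are adjacent in $C_G(A)$ exactly when the augmented graph on $\mathrm{an}_G(A)$ has a path between them with no interior vertex in $A$. Blocks arise by merging districts whose closures share a vertex outside $A$. This gives (a). For (b), follow a directed path from a vertex of the block until it first meets $A$. For (c), every link at $A$ inside $\mathrm{an}_G(A_0)$ is a link at $A_0$. □

**Lemma 2.2** *Let $V(H)\subseteq V(G)$. Then $I(H)\subseteq I(G)$ if and only if $C_G(A)\subseteq C_H(A)$ for every $H$-ancestral set $A$. In that case the inclusion holds for every $A\subseteq V(H)$.*

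**Proof**: If $I(H)\subseteq I(G)$, the inclusion holds for every $A$ by definition. Conversely, by (F1) a statement of $H$ is a separation in $C_H(A)$ for some $H$-ancestral $A$. It is then a separation in $C_G(A)$, and (F3) applies. □

The next lemma is related to the description of Markov equivalence by heads and tails in Hu and Evans (2020).

**Lemma 2.3** *Let $I(H)\subseteq I(G)$, let $A$ be $H$-ancestral, and let $\sigma$ be the scope of a block of $G$ at $A$. Then the $H$-maximal elements of $\sigma$ lie in one district of $H_A$, and the closure of that district contains $\sigma$.*

**Proof**: Let $A_0=\mathrm{an}_H(\sigma)\subseteq A$. By Lemma 2.1, $\sigma$ is complete in $C_G(A_0)$, and hence in $C_H(A_0)$. Its maximal elements are the sinks of $H_{A_0}$. Now apply (F4), and note that each district of $H_{A_0}$ lies in a district of $H_A$. □

To compare the ancestor orders of $H$ and $G$, define for $w\in V(G)$

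$$U(w)=\{u\in V(H): w\in\mathrm{an}_G(\mathrm{an}_H(u))\}.\tag{1}$$

This set is closed under taking $H$-descendants, and contains every $G$-descendant of $w$ in $V(H)$. For $H$-ancestral $A$,

$$w\in\mathrm{an}_G(A)\iff A\cap U(w)\neq\emptyset.\tag{2}$$

## 3 SAFE ASSUMPTIONS

**Definition 3.1** *A* confounding assumption *is a non-empty class $\mathcal B$ of finite undirected graphs that is closed under isomorphism, taking induced subgraphs, and adding isolated vertices. We write $\mathcal K(\mathcal B)$ for the class of ADMGs whose pattern is in $\mathcal B$.*

Thus the assumption is inherited by sub-patterns on fewer variables, and does not restrict unconfounded variables or directed edges.

**Definition 3.2** *Let $\mathcal K$ be a class of ADMGs and let $G$ be any ADMG. A* fit *for $G$ is a graph $H\in\mathcal K$ on $V(G)$ such that $I(H)\subseteq I(G)$, and no $H'\in\mathcal K$ on $V(G)$ satisfies $I(H)\subsetneq I(H')\subseteq I(G)$.*

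Here $G$ is the true graph, and it need not belong to $\mathcal K$. If the observed distribution is faithful to $G$, the fits are its inclusion-optimal models in $\mathcal K$. The endpoints of an edge of $G$ are inseparable in any fit $H$, so they are adjacent in $\sup[H]$.

**Definition 3.3** *The class $\mathcal K$ is* safe *if, for every $G$, every fit $H$ for $G$, and every edge $c\to a$ of $G$, the edge between $a$ and $c$ in $\sup[H]$ has no arrowhead at $c$.*

For example, assume that districts have at most two vertices. Let $G$ have the edges

$$x\to c\to a,\qquad y\to b,\qquad c\leftrightarrow b,\qquad a\leftrightarrow b.$$

Let $M$ consist of $x\to a\leftrightarrow b\leftarrow y$ and an edge into $c$ from each other vertex. Its statements follow from $x\perp\{y,b\}$ and $y\perp\{x,a\}$, both of which hold in $G$. So some fit $H$ has $I(M)\subseteq I(H)$.

Suppose that a set separates $y$ from $c$ in $H$. It cannot contain $b$, because $G$ has the path $y\to b\leftrightarrow c$. Together with $y\perp\{x,a\}$, this gives $y\perp c$ by contraction. By (F2), $b$ is then neither an ancestor nor a descendant of $a$ or $c$ in $H$. So $b$ is tied to both, and $H$ has a district of size at least three, a contradiction. Therefore $y$ and $c$ are inseparable. Since $y\perp a$, the triple $\langle y,c,a\rangle$ is an unshielded collider, and $\sup[H]$ denies that $c$ causes $a$.

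**Theorem 3.1** *For a confounding assumption $\mathcal B$, with fits taken in $\mathcal K(\mathcal B)$, the following are equivalent.*

*(i) $\mathcal K(\mathcal B)$ is safe.*

*(ii) For every ADMG $G$ and every fit $H$, an arrowhead at $c$ on an edge between $a$ and $c$ in $\sup[H]$ implies $c\notin\mathrm{an}_G(a)$.*

*(iii) For every ADMG $G$ and every fit $H$, the graph $G$ is a subgraph of an ADMG Markov equivalent to $H$.*

*(iv) $\mathcal B$ is the class of edgeless graphs, the class of all disjoint unions of complete graphs, or the class of all graphs.*

If $G\subseteq G^*$ and $G^*$ is equivalent to $H$, then every arrowhead of $\sup[H]$ occurs in $\mathrm{mag}(G^*)$, and every ancestor relation of $G$ holds in $G^*$. So (iii) implies (ii), which implies (i). Section 4 proves that (iv) implies (iii), and Section 5 proves that (i) implies (iv).

The middle assumption in (iv) describes DAGs whose latent variables have no parents and have disjoint sets of children. It lies strictly between the other two, even up to Markov equivalence. It permits $x\to a\leftrightarrow b\leftarrow y$, which is equivalent to no DAG. It excludes every graph equivalent to the bi-directed four-cycle, since in such a graph consecutive vertices are tied and opposite vertices are independent.

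**Corollary 3.1** *Let $H$ be a fit for $G$ under one of the three assumptions in (iv). A formula for a causal effect that is valid in all structural models compatible with ADMGs equivalent to $H$ is valid in every structural model compatible with $G$, under the same positivity conditions.*

**Proof**: A model compatible with $G$ is compatible with each supergraph of $G$, since its equations may ignore the extra arguments. Apply (iii). □

This covers the adjustment formulas of Perković et al. (2018) and the identification formulas of Jaber et al. (2018), applied to the equivalence class of the fit.

**Corollary 3.2** *For every $k\ge1$, each of the following assumptions is unsafe: at most $k$ latent variables; at most $k$ bi-directed edges; at most $k$ bi-directed edges at each vertex; districts of size at most $k+1$.*

**Proof**: The projections of DAGs with at most $k$ latent variables are the ADMGs whose bi-directed edges can be covered by $k$ complete subgraphs of the pattern. So all four are confounding assumptions. Each permits an edge and excludes some disjoint union of complete graphs. □

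## 4 NON-OVERLAPPING CONFOUNDERS

Throughout this section, the pattern of $H$ is a disjoint union of complete graphs, whose vertex sets we call *clusters*. The graph $G$ is any ADMG on the same vertices with $I(H)\subseteq I(G)$, and $U$ is defined by (1).

For an $H$-ancestral set $A$, the districts of $H_A$ are the non-empty intersections of $A$ with the clusters. For $w\in\mathrm{an}_G(A)$, let $\sigma$ be the scope of the block of $G$ at $A$ that contains $w$. By Lemma 2.3, one cluster $K(w,A)$ contains all the $H$-maximal elements of $\sigma$, and

$$\sigma\ \text{ lies in the $H$-closure of }\ K(w,A)\cap A.\tag{3}$$

Blocks assigned to the same cluster can therefore be merged without contradicting $H$ at $A$. The next two lemmas show when blocks are assigned to the same cluster.

**Lemma 4.1** *Let $A$ and $A'=A\cup\{u\}$ be $H$-ancestral, with $u\notin A$. If $w\in\mathrm{an}_G(A)$ and $u\notin U(w)$, then $K(w,A)=K(w,A')$.*

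**Proof**: Let $\Phi$ and $\Phi'$ be the blocks of $w$ at $A$ and $A'$, with scopes $\sigma$ and $\sigma'$. By Lemma 2.1(b), some $H$-maximal element $c$ of $\sigma$ lies in $U(w)$. Since $u\notin U(w)$, the vertex $c$ is not an $H$-ancestor of $u$. Also, $u$ is a sink of $H_{A'}$. Hence $c$ and $u$ are both sinks of $H_{A''}$, where

$$A''=\mathrm{an}_H(\sigma\cup\{u\})\subseteq A'.$$

We claim that either $\sigma'=\sigma$, or else $u\in\sigma'$ and $c,u$ share a scope of $G$ at $A''$. The first alternative gives the result at once. Under the second, $K(w,A')$ is the cluster of $u$ and $K(w,A)$ is the cluster of $c$. These clusters coincide by Lemma 2.2 and (F4). It remains to prove the claim.

*Case 1: $u\notin\mathrm{an}_G(A)$.* Let $N=\mathrm{an}_G(u)\setminus\mathrm{an}_G(A)$. Every vertex of $N$ has a directed path to $u$ inside $N$, and $N\cap A'=\{u\}$. So $N$ is connected by links at $A'$. Inside $\mathrm{an}_G(A)$, the links at $A$ and at $A'$ are the same. If no link at $A'$ joins $\Phi$ to $N$, then $\Phi'=\Phi$ and $\sigma'=\sigma$. Otherwise $\Phi\cup N$ is connected at $A'$, so $u\in\sigma'$. This set is contained in $\mathrm{an}_G(A'')$. By Lemma 2.1(c) it lies in one block at $A''$, whose scope contains $c$ and $u$.

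*Case 2: $u\in\mathrm{an}_G(A)$.* The links at $A'$ are those at $A$, less the directed edges out of $u$. If $u\notin\Phi$, then $u$ is not a parent of $\Phi$ either, so $\Phi'=\Phi$ and $\sigma'=\sigma$. If $u\in\Phi$, then $\Phi$ splits into blocks at $A'$, each containing $u$ or a child of $u$. All of them have $u$ in their scope, and one of them is $\Phi'$. Some one of them, say $\Psi$, also has $c$ in its scope. Since $\Psi\subseteq\Phi\subseteq\mathrm{an}_G(A'')$, Lemma 2.1(c) again gives a scope at $A''$ containing $c$ and $u$. □

**Lemma 4.2**

*(a) For each $w$, the $H$-minimal elements of $U(w)$ lie in one cluster, denoted $\ell(w)$.*

*(b) Let $w\leftrightarrow f$ be an edge of $G$, and suppose that neither of $U(w),U(f)$ contains the other. Then $\ell(w)=\ell(f)$. Moreover, $K(w,A)=\ell(f)$ for every $H$-ancestral $A$ with $w\in\mathrm{an}_G(A)$ and $f\notin\mathrm{an}_G(A)$.*

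**Proof**: If $v$ is minimal in $U(w)$, then by (1) there is a directed path in $G$ from $w$ to $v$. All its vertices lie in $U(w)$.

(a) Let $v$ and $v'$ be distinct minimal elements, and put $A=\mathrm{an}_H(\{v,v'\})$. Then $A\cap U(w)=\{v,v'\}$, so the paths from $w$ to $v$ and to $v'$ meet $A$ only in these vertices. If one path contains both, then one of $v,v'$ is a parent of the block of the other. Otherwise both lie in the block of $w$. In either case they share a scope. They are sinks of $H_A$, so by Lemma 2.2 and (F4) they lie in one cluster.

(b) First observe that, for any vertex $t$ and $H$-ancestral $A$,

$$|A\cap U(t)|=1\quad\Longrightarrow\quad K(t,A)=\ell(t).\tag{4}$$

Indeed, the single vertex $v$ of the intersection is minimal in $U(t)$ and is a sink of $H_A$. The directed path from $t$ to $v$ consists of links at $A$, so $v$ is a maximal element of the scope of the block of $t$.

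Both $U(f)$ and $U(w)$ are closed under $H$-descendants, so some minimal element $v$ of $U(f)$ lies outside $U(w)$. No $H$-ancestor of $v$ is in $U(w)$. Given $A$ as in the statement, add the vertices of $\mathrm{an}_H(v)\setminus A$ one at a time, in a topological order of $H$, to obtain $A^*$. By (2), $A^*\cap U(f)=\{v\}$. Lemma 4.1, the link $w\leftrightarrow f$, and (4) now give

$$K(w,A)=K(w,A^*)=K(f,A^*)=\ell(f).$$

Finally, choose a minimal element $u$ of $U(w)$ outside $U(f)$, and take $A=\mathrm{an}_H(u)$. This set meets $U(w)$ only in $u$, and misses $U(f)$. Hence $\ell(w)=K(w,A)=\ell(f)$. □

**Theorem 4.1** *Let the pattern of $H$ be a disjoint union of complete graphs, and let $G_0$ be an ADMG on the same vertices with $I(H)\subseteq I(G_0)$. Then there are ADMGs $G\supseteq G_0$ and $H'$ such that*

$$I(H)\subseteq I(H')=I(G),$$

*the graphs $H'$ and $G$ have the same directed edges, and the pattern of $H'$ is a disjoint union of complete graphs. If $H$ is a DAG, then so is $H'$.*

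**Proof**: Among the ADMGs on these vertices that contain $G_0$ and satisfy $I(H)\subseteq I(G)$, let $G$ be edge-maximal. We proceed in four steps.

I. *$G$ contains $\mathrm{mag}(G)$.* If $x$ and $y$ are tied, they lie in one district of every ancestral subgraph containing both. If $x\to y$ is in $\mathrm{mag}(G)$, then $x\in\mathrm{an}_G(y)$, and by (F4) $x$ lies in the closure of the district of $y$ in every ancestral subgraph containing $y$. In either case, adding the edge changes no ancestor relation and no augmented graph. By (F1) it leaves $I(G)$ unchanged, so by maximality it is already present.

II. *If $w$ and $f$ are tied, then neither of $U(w),U(f)$ contains the other.* Suppose that $U(f)\subseteq U(w)$, and add the edge $w\to f$. Since neither vertex is an ancestor of the other, this edge is new and creates no cycle. Let $A$ be $H$-ancestral. By (2), $f\in\mathrm{an}_G(A)$ implies $w\in\mathrm{an}_G(A)$, so $\mathrm{an}_G(A)$ is unchanged. The blocks and scopes at $A$ are also unchanged, because $w\leftrightarrow f$ is present by I. By Lemmas 2.1 and 2.2, the enlarged graph still satisfies every statement of $H$. This contradicts maximality.

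Call a connected component of the relation "tied" a *group*. By I, II and Lemma 4.2, $\ell$ is constant on each group.

III. *Any two vertices of a group are joined by a bi-directed edge of $G$.* Form $G'$ by adding all such edges, and let $A$ be $H$-ancestral. Each block of $G'$ at $A$ is a union of blocks of $G$, and its scope is the union of their scopes.

Suppose that a new edge joins vertices $p$ and $q$ in different blocks of $G$ at $A$. Follow a sequence of tied pairs from $p$ to $q$. Let $f$ be its first vertex outside the block of $p$, and let $w$ be the preceding vertex. Since $w\leftrightarrow f$ is an edge of $G$, we have $f\notin\mathrm{an}_G(A)$. Lemma 4.2 gives

$$K(p,A)=K(w,A)=\ell(f)=\ell(p).$$

In the same way, $K(q,A)=\ell(q)=\ell(p)$. So all the blocks of $G$ that make up one block of $G'$ are assigned to the same cluster. By (3), the union of their scopes is complete in $C_H(A)$. Thus $I(H)\subseteq I(G')$, and maximality gives $G'=G$.

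IV. *Construction of $H'$.* Let $H'$ have the directed edges of $G$ and all bi-directed edges within groups. By I and III, $\mathrm{mag}(G)\subseteq H'\subseteq G$. The outer two graphs are Markov equivalent, so $I(H')=I(G)$.

If $H$ is a DAG, its clusters are single vertices, and $\ell(w)=\ell(f)$ implies $U(w)=U(f)$. By II there are then no tied pairs, so $H'$ is a DAG. □

**Proof that (iv) implies (iii) in Theorem 3.1**: Let $H$ be a fit for $G_0$. If $\mathcal B$ is the class of all graphs, then $I(H)=I(G_0)$. In the other two cases, Theorem 4.1 gives $G\supseteq G_0$ and $H'\in\mathcal K(\mathcal B)$ with

$$I(H)\subseteq I(H')=I(G)\subseteq I(G_0).$$

Since $H$ is a fit, $I(H)=I(G)$. □

## 5 NO OTHER ASSUMPTION IS SAFE

In a safe class, independence relations among effects force corresponding relations among their causes. We use this to show that a safe class that permits one pattern must also permit more complicated ones.

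### 5.1 INFERRING THE STRUCTURE OF A FIT

In this subsection, $\mathcal K$ is any safe class of ADMGs closed under isomorphism and under adding a vertex that has no bi-directed edges and has either no parents or no children. Every class $\mathcal K(\mathcal B)$ has these closure properties. The first lemma is akin to the ordered stability conditions of Sadeghi (2017), here relating the statements of one graph to the ancestor order of another.

**Lemma 5.1** *Let $H$ be a fit for $G$.*

*(a) If distinct $p,q\in A$ are joined in $C_H(\mathrm{an}_G(A))$ by a path with no interior vertex in $A$, then they are adjacent in $C_H(A)$.*

*(b) If $p\perp q$ in $H$, then $p'\perp q'$ in $H$ for all $p'\in\mathrm{an}_G(p)$ and $q'\in\mathrm{an}_G(q)$.*

**Proof**: (a) Let $c\to a$ be an edge of $G$ with $a\in A$ and $c\notin A$. By safety, some maximal ancestral graph equivalent to $H$ has a tail at $c$ on this edge. That graph may have undirected edges. For such graphs, m-separation is separation in an augmented graph that depends only on the *anterior set* of the vertices in the statement (Richardson and Spirtes, 2002, Theorem 3.18). The anterior set is defined like the set of ancestors, with undirected edges also allowed on the paths.

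The tail at $c$ shows that $A$ and $A\cup\{c\}$ have the same anterior set. So both concentration graphs are read from the same augmented graph, and $C_H(A)$ is obtained from $C_H(A\cup\{c\})$ by deleting $c$ and joining its neighbours. Enlarging $A$ to $\mathrm{an}_G(A)$ one parent at a time proves (a).

(b) Let $Y=\mathrm{an}_G(\{p,q\})$. By (a), $p$ and $q$ lie in different components of $C_H(Y)$. Every edge of $G_Y$ gives an adjacency in $C_H(Y)$, so $p'$ is in the component of $p$, and $q'$ is in that of $q$. Apply (F3). □

Next we control the ancestor order of a fit. Let $M\in\mathcal K$ and $I(M)\subseteq I(G)$, where $G$ may have more vertices than $M$. Define $U$ by (1), with $M$ in place of $H$. For each $v\in V(G)$ introduce a new vertex $z_v$, called its *instrument*. Form $G^+$ from $G$ by adding the edges $z_v\to v$. Form $M^+$ from $M$ by adding the instruments and the edges $z_v\to u$ for all $u\in U(v)$.

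**Lemma 5.2** *There is a fit $H$ for $G^+$ with $I(M^+)\subseteq I(H)$. In $H$, distinct instruments are marginally independent. If $v,w\in V(G)$ and $U(w)\not\subseteq U(v)$, then $z_v\perp w$ in $H$, and neither $v$ nor $z_v$ is an $H$-ancestor of $w$.*

**Proof**: We first check that $I(M^+)\subseteq I(G^+)$. Let $A^+$ be $M^+$-ancestral, and put $A=A^+\cap V(M)$. By (2), $z_v\in A^+$ for each $v\in\mathrm{an}_G(A)$. So the blocks of $G^+$ at $A^+$ are single instruments and the blocks of $G$ at $A$. A block $\Phi$ of the second kind, with scope $\sigma$ in $G$, now has scope $\sigma\cup\{z_v:v\in\Phi\}$.

Let $D$ be the district of $M_A$ that Lemma 2.3 assigns to $\sigma$. For $v\in\Phi$, Lemma 2.1(b) shows that $U(v)$ contains a maximal element of $\sigma$. Hence $z_v$ is a parent of $D$ in $M^+$. The whole scope lies in the closure of $D$, and Lemma 2.2 applies.

Now append the vertices of $V(G)\setminus V(M)$ to $M^+$ one at a time, each as a child of all earlier vertices. The resulting graph is in $\mathcal K$ and retains $I(M^+)$. An ancestral set containing an appended vertex has a complete concentration graph, so by Lemma 2.2 all statements of this graph hold in $G^+$. By finiteness, some fit $H$ satisfies all of them.

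Distinct instruments are independent in $M^+$, and hence in $H$. Let $u\in U(w)\setminus U(v)$, and choose $t\in\mathrm{an}_M(u)$ with $w\in\mathrm{an}_G(t)$. Then $t\notin U(v)$, so $z_v\perp t$ in $M^+$ and in $H$. Lemma 5.1(b) gives $z_v\perp w$. Since $z_v$ and $v$ are inseparable in $H$, the remaining assertions follow from (F2). □

### 5.2 ENLARGING A PERMITTED PATTERN

In Sections 5.2 and 5.3, $\mathcal K(\mathcal B)$ is safe. Tied vertices of a fit need not be joined by a bi-directed edge, since a path through their ancestors suffices. The following definition allows for this.

**Definition 5.1** *An* $m$-fold copy *of an undirected graph $B$ is a graph $N\in\mathcal B$ whose vertices are partitioned into linearly ordered* bags *$R_v$, $v\in V(B)$, each with $m$* marked *vertices, such that:*

*(C1) if $u\ne v$ are not adjacent in $B$, then no edge of $N$ joins $R_u$ to $R_v$;*

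*(C2) if $u$ and $v$ are adjacent in $B$, then any marked $a\in R_u$ and marked $b\in R_v$ are joined by a path of $N$ inside $\{r\in R_u:r\le a\}\cup\{r\in R_v:r\le b\}$.*

Each $B\in\mathcal B$ is a 1-fold copy of itself.

**Lemma 5.3** *If $B$ has a 1-fold copy, then it has an $m$-fold copy for every $m\geq 1$.*

**Proof**: Let $N$ be the given copy, with marked vertices $a_v$. Let $M$ have pattern $N$, with $r\to r'$ whenever $r<r'$ in one bag. Let $G$ have the vertices of $N$, and a set $W_v$ of $m$ new vertices for each $v$. Its only edges are $w\to a_v$ for $w\in W_v$, and all bi-directed edges between $W_u$ and $W_v$ for adjacent $u,v$.

At an $M$-ancestral set $A$, any scope of $G$ with more than one element consists of marked vertices indexed by a connected subset of $B$. By (C2) these lie in one district of $M_A$. So $I(M)\subseteq I(G)$, and Lemma 5.2 gives a fit $H$.

Each set $U(t)$ lies in a single bag, and $a_v\in U(w)$ for $w\in W_v$. By Lemma 5.2, the sets $R'_v=\mathrm{an}_H(W_v)$ are therefore pairwise disjoint. Order each by a topological order of $H$, and mark $W_v$. Let $N'\in\mathcal B$ be the pattern that $H$ induces on their union.

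If $u\ne v$ are not adjacent, then $a_u\perp a_v$ in $M^+$, by (C1) and (F2). By Lemma 5.1(b), each vertex of $W_u$ is independent in $H$ of each vertex of $W_v$. Then (F2) gives (C1) for $N'$. If $u$ and $v$ are adjacent, then any $a\in W_u$ and $b\in W_v$ are inseparable in $H$, and neither is an ancestor of the other. So they are tied, which gives (C2). □

The *cone* over $B$ is obtained by adding a vertex $h$ adjacent to every vertex of $B$.

**Definition 5.2** *Let $M$ be an ADMG and let $\varphi:W\to V(M)$ be a map from a finite set. An undirected graph $T$ on $W$ is* admissible *for $(M,\varphi)$ if the following holds for every $M$-ancestral set $A$: whenever $w$ and $w'$ are connected in the subgraph of $T$ induced by $\varphi^{-1}(A)$, the vertices $\varphi(w)$ and $\varphi(w')$ are equal or are adjacent in $C_M(A)$.*

**Lemma 5.4** *Suppose that the cone over $B$ has a 1-fold copy. Let $M$ be any ADMG with pattern $B$, and let $T$ be edge-maximal among the graphs admissible for $(M,\varphi)$. Then $T\in\mathcal B$, and the cone over $T$ has a 1-fold copy.*

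**Proof**: Number $W=\{w_1,\dots,w_n\}$ so that, for $i<j$, $\varphi(w_j)$ is not a proper $M$-ancestor of $\varphi(w_i)$. By Lemma 5.3, the cone over $B$ has an $(n+1)$-fold copy $N$, which we take to be disjoint from $W$.

Let $\widehat M$ be the ADMG with pattern $N$ that has $r\to r'$ whenever $r<r'$ in one bag, and all directed edges from $R_u$ to $R_v$ whenever $u\to v$ is in $M$. No directed edge enters or leaves the bag $R_h$.

Let $a_i$ be the $i$th marked vertex of $R_{\varphi(w_i)}$. Name the marked vertices of $R_h$ so that

$$h_0<h_n<h_{n-1}<\dots<h_1.$$

Let $G$ have vertex set $V(N)\cup W$. Its edges are the edges of $T$, taken as bi-directed, and

$$w_i\to a_i,\qquad w_i\to h_i,\qquad w_i\leftrightarrow h_0\qquad(1\le i\le n).$$

I. *$I(\widehat M)\subseteq I(G)$.* Let $\widehat A$ be $\widehat M$-ancestral. Unmarked vertices of $N$ are isolated in $G$, so only pairs of marked vertices need checking.

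Suppose that $\widehat A$ contains a marked vertex of $R_h$. Two marked vertices of $\widehat A$ in the same bag are joined by a directed edge. Two in different bags lie in one district, by (C2) and the adjacency of $h$ to every vertex of $B$. So all marked vertices of $\widehat A$ are adjacent in $C_{\widehat M}(\widehat A)$.

Otherwise, let $A$ be the set of $v\in V(B)$ whose bag has a marked vertex in $\widehat A$. This set is $M$-ancestral. Two vertices sharing a scope of $G$ are now of the form $a_i,a_j$, where $w_i$ and $w_j$ are connected in $T$ inside $\varphi^{-1}(A)$. Put $u=\varphi(w_i)$ and $v=\varphi(w_j)$. If $u=v$, or if a directed edge of $M$ joins them, then a directed edge joins $a_i$ and $a_j$. If not, admissibility puts $u$ and $v$ in the closure of a district $D$ of $M_A$.

If $|D|=1$, then $u$ and $v$ are both parents of its vertex, so $a_i$ and $a_j$ have a common child in $\widehat A$. If $|D|\ge2$, then by (C2) all marked vertices of $\widehat A$ in the bags of $D$ lie in one district, whose closure contains $a_i$ and $a_j$. Lemma 2.2 completes this step.

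Let $H$ be the fit that Lemma 5.2 gives for $\widehat M$ and $G$.

II. *For each $w\in W$, we have $\mathrm{an}_H(w)\subseteq\{w,z_w\}$.* Taking descendants in $\widehat M$,

$$U(w_i)=\mathrm{de}(a_i)\cup\mathrm{de}(h_i),\qquad U(r)=\mathrm{de}(r)\quad\text{for }r\in V(N).$$

For $i<j$, our numbering gives $a_i\notin U(w_j)$ and $h_j\notin U(w_i)$. Each $U(r)$ lies inside $R_h$ or is disjoint from it, so it contains no $U(w_i)$. Thus $U(w_i)\not\subseteq U(t)$ for every $t\in V(G)\setminus\{w_i\}$, and Lemma 5.2 applies.

III. *The pattern of $H$ induces $T$ on $W$.* Let $ww'$ be an edge of $T$. By II, $w$ and $w'$ are tied in $H$, so a bi-directed path joins them inside $\{w,w',z_w,z_{w'}\}$. By Lemma 5.2, $z_w$ is independent of $w'$ and of $z_{w'}$, and $z_{w'}$ is independent of $w$. Hence neither instrument is an interior vertex of this path, and $w\leftrightarrow w'$ is in $H$.

Now let $ww'$ be a non-edge of $T$. Adding it destroys admissibility. So there are an $M$-ancestral set $A$ and vertices $w_p,w_q$ such that:

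- $w_p$ is connected to $w$, and $w_q$ to $w'$, in $T$ inside $\varphi^{-1}(A)$;
- $\varphi(w_p)$ and $\varphi(w_q)$ are distinct and non-adjacent in $C_M(A)$.

Let $\widehat A$ consist of the bags $R_v$ for $v\in A$, together with all instruments. This set is ancestral in $\widehat M^+$. By (C1), the closure of any of its districts lies, apart from instruments, within the bags of the closure of one district of $M_A$. So $a_p$ and $a_q$ are non-adjacent in $C_{\widehat M^+}(\widehat A)$, and hence in $C_H(\widehat A)$.

On the other hand, $\varphi^{-1}(A)\subseteq\mathrm{an}_{G^+}(\widehat A)$. If $H$ had the edge $w\leftrightarrow w'$, then

$$a_p,\ w_p,\ \dots,\ w,\ w',\ \dots,\ w_q,\ a_q$$

would be a walk in $C_H(\mathrm{an}_{G^+}(\widehat A))$ with no interior vertex in $\widehat A$. This contradicts Lemma 5.1(a). Step III follows, and with it $T\in\mathcal B$.

IV. *The cone over $T$ has a 1-fold copy.* Let $R=\mathrm{an}_H(h_0)$, ordered topologically, with $h_0$ marked. For each $w\in W$ we have $h_0\in U(h_0)\setminus U(w)$. By Lemma 5.2, neither $w$ nor $z_w$ lies in $R$, and $z_w\perp h_0$. By (F2), no bi-directed edge joins $z_w$ to $R$.

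Since $w\leftrightarrow h_0$ is in $G$, and $h_0\notin\mathrm{an}_H(w)$ by II, the vertices $w$ and $h_0$ are tied in $H$. The bi-directed path between them lies in $R\cup\{w,z_w\}$ and cannot use $z_w$. So the pattern of $H$ on $W\cup R$, with the bags $\{w\}$ and $R$, is the required copy. □

### 5.3 COMPLETING THE CLASSIFICATION

**Theorem 5.1** *If $\mathcal K(\mathcal B)$ is safe, then $\mathcal B$ is one of the three classes in Theorem 3.1(iv).*

**Proof**: A graph has no induced path on three vertices if and only if it is a disjoint union of complete graphs. We distinguish two cases accordingly.

I. *If $\mathcal B$ contains the path on three vertices, then it contains every graph.* This path is the cone over two non-adjacent vertices. Fix $n$. We apply Lemma 5.4 three times, each application supplying the cone needed for the next.

*First application.* Let $M$ consist of two isolated vertices, and let $\varphi$ have two fibres of size $n$. The graph $T_1$ that is complete on each fibre and has no other edges is admissible and edge-maximal. Write its two cliques as $\{p_1,\dots,p_n\}$ and $\{r_1,\dots,r_n\}$.

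*Second application.* Let $M$ have pattern $T_1$ and directed edges $p_i\to r_i$, and let $\varphi$ be the identity. Let $T_2$ consist of the clique on $\{r_1,\dots,r_n\}$ and the edges $p_ir_i$.

For ancestral $A$, the only component of $T_2$ on $A$ that can have more than one vertex is $\bigcup_{r_j\in A}\{p_j,r_j\}$. This is the closure of a district of $M_A$, so $T_2$ is admissible. The non-edges of $T_2$ are $p_ip_j$ and $p_ir_j$ for $i\ne j$. Adding either one connects $p_i$ to $r_j$ inside the ancestral set $A=\{p_i,p_j,r_j\}$, where they are not adjacent in $C_M(A)$. So $T_2$ is edge-maximal.

*Third application.* Let $T$ be any graph on $\{1,\dots,n\}$. Let $M$ have pattern $T_2$, with $r_j\to p_i$ exactly when $i$ and $j$ are adjacent in $T$. Put $\varphi(i)=p_i$.

If $ij$ is an edge of $T$, then each ancestral set containing $p_i$ and $p_j$ contains the path

$$p_i\leftrightarrow r_i\leftrightarrow r_j\leftrightarrow p_j.$$

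So $\varphi$ maps each connected subset of $\varphi^{-1}(A)$ into one district of $M_A$, and $T$ is admissible. If $ij$ is a non-edge, then $A=\mathrm{an}_M(\{p_i,p_j\})$ contains neither $r_i$ nor $r_j$. The sinks $p_i$ and $p_j$ then lie in different districts, and are not adjacent in $C_M(A)$. So $T$ is edge-maximal, and $T\in\mathcal B$.

II. *If every member of $\mathcal B$ is a disjoint union of complete graphs, and some member has an edge, then $\mathcal B$ contains all such unions.* An edge is the cone over one vertex. Lemma 5.4, with constant $\varphi$, shows that $\mathcal B$ contains every complete graph.

Take disjoint sets $D_1,\dots,D_m$, each of size $n\ge2$, and further vertices $c_1,\dots,c_m$. Let $M$ have all bi-directed edges inside $\bigcup_gD_g$, and the edges $d\to c_g$ for $d\in D_g$. Then $M\in\mathcal K(\mathcal B)$. Let $G$ have all bi-directed edges inside each $D_g$, and the edges $c_g\to d$ for $d\in D_g$.

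Each scope of $G$ lies in some $D_g\cup\{c_g\}$, any two vertices of which are joined in $M$. So $I(M)\subseteq I(G)$, and Lemma 5.2 gives a fit $H$. For $d\in D_g$,

$$U(d)=\{d,c_g\},\qquad U(c_g)=D_g\cup\{c_g\}.$$

Hence $d$ is an $H$-ancestor neither of $c_g$ nor of another vertex of $D_g$. The vertices of $D_g$ are therefore pairwise tied, and lie in one district $K_g$ of $H$. Applying (F4) to the sink $d$ of $\mathrm{an}_H(\{c_g,d\})$ shows that $c_g$ is in the closure of $K_g$.

Suppose that $K_g=K_{g'}$ with $g\ne g'$. Then $c_g$ is adjacent to every vertex of $D_{g'}$ in $C_H(V(H))$. But $M^+$ has the same vertices as $H$, and there $c_g$ is a sink with no bi-directed edges and no parent in $D_{g'}$. By (F4), this contradicts $I(M^+)\subseteq I(H)$.

So the districts $K_g$ are distinct, and each is complete by hypothesis. The pattern of $H$ therefore induces $m$ disjoint complete graphs of size $n$. Taking induced subgraphs proves II.

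In the only remaining case, no member of $\mathcal B$ has an edge. Closure under adding isolated vertices then makes $\mathcal B$ the class of all edgeless graphs. □

This completes the proof of Theorem 3.1.

### 5.4 BOUNDS ON HEAD SIZE

A *head* of an ADMG $H$ is a set $W$ of vertices, none an ancestor of another, that lies in one district of $H_{\mathrm{an}(W)}$. By (F4), $H$ and $\mathrm{mag}(H)$ have the same heads. A bound on head size involves the directed edges, so it is not a confounding assumption in our sense. Section 5.1 nevertheless applies to it.

**Theorem 5.2** *For every $k\ge2$, the class of ADMGs whose heads have at most $k$ vertices is unsafe.*

**Proof**: The class has the closure properties of Section 5.1. Suppose that it is safe, and let $n=k+1$. Let $M$ consist of two directed paths $a_1\to\dots\to a_n$ and $b_1\to\dots\to b_n$, with a bi-directed edge between every two vertices. Its heads have size at most two, and it entails no independence relations.

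Let $G$ have these vertices and new vertices $w_1,\dots,w_n$. Its only edges are $w_i\to a_i$, $w_i\to b_{n+1-i}$, and $w_i\leftrightarrow w_j$ for $i\ne j$. None of the sets $U(w_i)$ contains another. So in the fit given by Lemma 5.2, the $w_i$ are pairwise inseparable, and none is an ancestor of another. By (F4) they form a head of size $k+1$, a contradiction. □

## 6 CONCLUSIONS

Ali et al. (2005) showed that the essential graph of a DAG that fits perfectly is not invalidated by latent variables. We have answered the corresponding question for imperfect fits, and for every hereditary assumption on the pattern of confounding. Between DAGs and unrestricted mixed graphs there is exactly one such assumption whose inclusion-optimal fits always have correct invariant arrowheads: that confounders do not overlap. Its fits can have invariant bi-directed edges, and every causal effect identified from their equivalence classes is correct, whatever the true pattern of confounding.

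The results concern exact independence information from acyclic graphs without selection. They do not validate invariant tails, because a directed path need not survive in a subgraph. The positive half covers every fit, and hence any rule for choosing among fits. The negative half shows that an incorrect fit exists, but not that a particular score will prefer it to all the others. It remains open which assumptions are safe when only fits with the fewest parameters are retained, and how to search efficiently among graphs with non-overlapping confounders.
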